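# Why Does the Agreement Gap Factor? A Short Proof of the Label Noise Detection Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Wang showed that agreements among the noisy labels of nearest neighbors reveal which of two classes is noisier. Their theorem expresses the gap between positive and negative agreement as a product of three linear functions of the noise rates. We prove it in two lines. Up to sign, the three factors are the roots of a cubic with no quadratic term, and averaging that cubic gives the formula. The class prior never appears, and no equation has to be solved. The formula holds for all noise rates, with leading constant 4 in place of the misprinted 2. The same idea gives a detection rule that needs no resampling.

## 1 Introduction

Liu and Wang [3] proposed to equalize two label noise rates by adding noise to the cleaner class. This requires finding that class without seeing any true label. Their detection theorem [3, Theorem 9] does so, and it supports both the agreement metrics that they call their core discovery and their algorithm Noise+. It compares the probability PA that two neighbors confirm a positive noisy label with the probability NA that they confirm a negative one. On balanced data, $\mathrm{PA}-\mathrm{NA}$ has the sign of the difference $e_--e_+$ of the noise rates.

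Our proof rests on two observations.

**Observation I: The agreement gap is a third moment.** Given the true class, the three noisy labels are tosses of one coin, which shows $+1$ with probability $\frac12+U$. Balance says that $U$ has mean zero. The gap averages an odd cubic in $U$, so only $\mathbb E[U^3]$ contributes.

**Observation II: The three factors sum to zero.** The possible values of $U$ are $\frac12-e_+$ and $e_--\frac12$. Adding $e_+-e_-$ to these gives zero. Hence $U^3$ differs from the product of the three numbers by a multiple of $U$, which averages out.

This paper provides:

- a proof of the detection theorem from these observations, under the hypotheses used in [3] (Theorem 3);
- a version for unbalanced labels, which is useful because resampling can change the noise rates (Theorem 4).

Appendix A gives complete proofs, which use no outside result. The generalization bounds and fairness guarantees of [3] are separate statements and are not treated here.

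### 1.1 Related work

The closest argument, and the only earlier proof of the theorem that we know, is that of Liu and Wang [3, Appendix A.7]. We compare it with ours in Section 3.2. The use of an instance and its two nearest neighbors as three noisy copies of one label is due to Zhu, Song and Liu [6].

The underlying model is a mixture of two binomial distributions, whose parameters Blischke [1] estimated from three moments. Liu, Juntao Wang and Chen [4] recover label error rates by eliminating the prior from three matching equations. Jaffe, Nadler and Kluger [2] express the third-order covariance of conditionally independent classifiers through their accuracies and the class imbalance. The detection formula can also be derived from these calculations, by converting the agreement gap into moments and imposing balance.

Averaging a polynomial that vanishes on the support of a distribution is a classical device, familiar from Prony's method. Sharma et al. [5] use a similar quartic, vanishing at the endpoints of the support, to bound a fourth central moment. The third moment of a two-point distribution is also standard. Our contribution is to recognize the detection formula as an instance of this device.

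## 2 Preliminaries

Instances have features in $\mathbb R^d$ and true labels in $\{-1,+1\}$. Given all features and true labels, the labels are corrupted independently, at rates that depend only on the true class:

$$
e_+:=\mathbb P(\tilde Y=-1\mid Y=+1),\qquad e_-:=\mathbb P(\tilde Y=+1\mid Y=-1).
$$

**Definition 1 (Clusterability [3, 6]).** A dataset is *2-NN clusterable* if every instance has the same true label as the two other instances closest to it.

**Notations.** Pick an instance at random. Let $Y$ be its true label, $\tilde Y_1$ its noisy label, and $\tilde Y_2,\tilde Y_3$ the noisy labels of its two nearest neighbors. Ties in distance are broken without using the noisy labels.

**Assumptions.** In a clusterable dataset these are three distinct instances with true label $Y$, so the noise model gives:

- **(A1)** Given $Y$, the labels $\tilde Y_1,\tilde Y_2,\tilde Y_3$ are independent, each with noise rates $e_+,e_-$.

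The detection theorem concerns a distribution, written $\mathcal D^\diamond$ in [3], that is also balanced:

- **(A2)** $\mathbb P(\tilde Y_1=+1)=\frac12$.

These are the properties of $\mathcal D^\diamond$ used in the proof in [3]. As in that proof, $e_+,e_-$ are the rates of the distribution on which agreements are measured. Section 4 shows that the theorem has to be read this way.

## 3 The agreement gap identifies the noisier class

### 3.1 The detection theorem

**Definition 2 (2-NN agreements [3]).**

$$
\mathrm{PA}:=\mathbb P(\tilde Y_2=\tilde Y_3=+1\mid \tilde Y_1=+1),\qquad
\mathrm{NA}:=\mathbb P(\tilde Y_2=\tilde Y_3=-1\mid \tilde Y_1=-1).
$$

**Theorem 3 (Liu and Wang, with the constant corrected).** *Under (A1) and (A2), for any $e_+,e_-\in[0,1]$,*

$$
\mathrm{PA}-\mathrm{NA}=4\left(\tfrac12-e_+\right)\left(\tfrac12-e_-\right)(e_--e_+). \tag{1}
$$

*In particular, if $e_+,e_-<\frac12$, then $\mathrm{PA}-\mathrm{NA}$ is positive, zero or negative exactly when $e_+<e_-$, $e_+=e_-$ or $e_+>e_-$, respectively.*

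**The constant.** The statement in [3] has 2 in place of 4. The computation there evaluates $\frac12(\mathrm{PA}-\mathrm{NA})$, so it agrees with (1), and the misprint does not affect the sign rule. For a direct check, take $e_+=0$, $e_-=\frac14$ and $\mathbb P(Y=+1)=\frac13$. The noisy labels are already balanced, and

$$
\mathrm{PA}=2\left(\tfrac13+\tfrac23\cdot\tfrac1{64}\right)=\tfrac{11}{16},\qquad
\mathrm{NA}=2\cdot\tfrac23\cdot\tfrac{27}{64}=\tfrac{9}{16}.
$$

The gap is $\frac18$, as (1) predicts. The printed constant would give $\frac1{16}$.

**Group-dependent noise.** The group comparison of [3, Appendix A.9] follows from the same variable $U=\mathbb P(\tilde Y_1=+1\mid Y)-\frac12$. Suppose (A1) and (A2) hold within group $z$, with $e_+=e_-=e_z<\frac12$. Then $U^2=(\frac12-e_z)^2$ is constant and $\mathbb E[U]=0$, so $\mathbb E[U^3]=0$ and

$$
\mathrm{PA}_z=2\,\mathbb E\left[(\tfrac12+U)^3\right]=\tfrac14+3\left(\tfrac12-e_z\right)^2 .
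$$

The group with more agreement is therefore the cleaner one.

### 3.2 What does the new proof save?

The proof in [3] is elementary, but it reaches the product only after an elimination. It writes the gap as a prior-weighted sum of two differences of cubes and factors each difference. It then solves the balance equation for the class priors and substitutes the resulting fractions. A further factorization cancels their denominator $1-e_+-e_-$ and exposes $e_--e_+$.

The proof in Appendix A.1 needs none of these factorizations, and it never computes the priors. The right side of (1) arrives already factored, as a product of roots. This also explains why the difference of the noise rates appears: it is the third root that removes the quadratic term.

## 4 Detection does not require resampling

In [3], condition (A2) is obtained by subsampling according to the noisy label. This step can change the noise rates.

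For example, consider a population with two well-separated classes, $e_+=e_-=\frac14$ and $\mathbb P(Y=+1)=\frac56$. Two thirds of its noisy labels are positive. Keep every negatively labeled instance, and keep each positively labeled one independently with probability $\frac12$. The retained population is balanced, and its rates are

$$
e_+^\diamond=\frac{1/4}{1/4+3/8}=\frac25,\qquad e_-^\diamond=\frac{1/8}{1/8+3/4}=\frac17 .
$$

By (1), its agreement gap is $-\frac9{245}$, although the original rates were equal. So Theorem 3 would be false if $e_+,e_-$ meant the rates before subsampling.

To compare the original rates, one can skip the subsampling and also count agreements with a single neighbor:

$$
\mathrm{PA}^{(1)}:=\mathbb P(\tilde Y_2=+1\mid\tilde Y_1=+1),\qquad
\mathrm{NA}^{(1)}:=\mathbb P(\tilde Y_2=-1\mid\tilde Y_1=-1).
$$

**Theorem 4.** *Assume (A1), $0<\mathbb P(Y=+1)<1$ and $e_++e_-\ne1$. Then*

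$$
(\mathrm{PA}-\mathrm{NA})-\big(\mathrm{PA}^{(1)}-\mathrm{NA}^{(1)}\big)
=(e_--e_+)\big(\mathrm{PA}^{(1)}+\mathrm{NA}^{(1)}-1\big), \tag{2}
$$

*and the last factor is positive.*

Thus the left side of (2) has the sign of $e_--e_+$, whether or not the labels are balanced. Identity (2) restates, in terms of agreements, the moment formula of [1, 4] for the sum of the two success probabilities $1-e_+$ and $e_-$.

## 5 Concluding Remarks

The detection theorem uses two facts about the bias $U$ of a noisy label: it takes at most two values, and its mean is zero. One cubic turns these facts into the product formula. Without the second fact, a quadratic still determines the difference of the noise rates. Like the theorem in [3], our statements concern exact agreement probabilities, and they do not bound the error of estimating these from a finite sample.

## Appendix A Omitted Proofs

### A.1 Proof for Theorem 3

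**Proof.** Let $U:=\mathbb P(\tilde Y_1=+1\mid Y)-\frac12$. By (A2), $\mathbb E[U]=0$ and both conditioning events in Definition 2 have probability $\frac12$. So (A1) gives

$$
\mathrm{PA}-\mathrm{NA}=2\,\mathbb E\left[(\tfrac12+U)^3-(\tfrac12-U)^3\right]=\mathbb E[3U+4U^3]=4\,\mathbb E[U^3].
$$

The numbers $a=\frac12-e_+$, $b=e_--\frac12$ and $c=e_+-e_-$ sum to zero, and $U$ always equals $a$ or $b$. Hence

$$
0=(U-a)(U-b)(U-c)=U^3+(ab+bc+ca)\,U-abc .
$$

Taking expectations gives $\mathbb E[U^3]=abc$, which is (1). The sign rule follows because $(\frac12-e_+)(\frac12-e_-)>0$ when $e_+,e_-<\frac12$. ∎

### A.2 Proof for Theorem 4

**Proof.** Let $q:=\mathbb P(\tilde Y_1=+1\mid Y)$, $\pi:=\mathbb E[q]$ and $\Delta:=e_--e_+$. The variable $q$ takes the two distinct values $1-e_+$ and $e_-$, each with positive probability. Hence $0<\pi<1$, $\operatorname{Var}(q)>0$, and

$$
q^2=(1+\Delta)\,q-(1-e_+)e_- .
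$$

By (A1), $\mathrm{PA}=\mathbb E[q^2\mid\tilde Y_1=+1]$ and $\mathrm{PA}^{(1)}=\mathbb E[q\mid\tilde Y_1=+1]$. This gives the first equation below, and exchanging the two classes gives the second:

$$
\mathrm{PA}=(1+\Delta)\,\mathrm{PA}^{(1)}-(1-e_+)e_-,\qquad
\mathrm{NA}=(1-\Delta)\,\mathrm{NA}^{(1)}-(1-e_-)e_+ .
$$

Their difference is (2). Finally,

$$
\mathrm{PA}^{(1)}+\mathrm{NA}^{(1)}-1
=\frac{\mathbb E[q^2]}{\pi}-\frac{\mathbb E[q(1-q)]}{1-\pi}
=\frac{\operatorname{Var}(q)}{\pi(1-\pi)}>0. \qquad ∎
$$
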